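\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{On the Value of a Free Denominator\\ in Finite-Precision Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coder with $W$-bit registers replaces the probabilities of an $m$-ary source by fractions whose common denominator can be any integer up to $T=2^W$. We ask what this freedom is worth for a random source, and whether it repays the memory needed to store the denominator.

Let $m\to\infty$ and $W/\log^2m\to\infty$. For a class of regular priors, including the uniform and Jeffreys priors, we show that the least redundancy satisfies, in probability,
\[
R\sim \Delta/(2T^2),
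\]
where $\Delta$ is a weighted distortion--rate function of $m-1$ uniform points on a circle, at a total rate of $W$ bits. For the uniform prior and $W/m\to\infty$, these tables are asymptotically optimal, again in probability, among all codebooks of the same size.

For fixed $m$ and a continuous prior supported inside the simplex, the mean redundancy is asymptotic to a constant times $T^{-3}$ if $m=2$, $T^{-3}\log T$ if $m=3$, and $T^{-2m/(m-1)}$ if $m\geqslant4$. For such priors, it is within a constant factor of the best achievable with the same memory exactly when $m\geqslant4$.
\end{abstract}

\section{Introduction}
Arithmetic coders and their relatives store a source as a table of positive integer frequencies $f_1,\ldots,f_m$ with sum $t$. Even with unlimited delay, they pay a redundancy of $D(p\,\|\,f/t)$ per symbol.

The case of a prescribed $t$ is well studied. Optimal tables can be computed efficiently \cite{GB,Sz}, they have been analyzed as lattice quantizers \cite{Re11}, and the $\chi^2$ error of rounding a random source has a known limit law \cite{HPS}. For large alphabets, rounding can be improved by companding \cite{ATP}.

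Reznik \cite{Re07} observed that some denominators are much better than others. He showed that infinitely many of them give $W\lesssim\eta\log_2(m/R)$, with $\eta=1/2$ for $m=2$ and $\eta=m/(m+1)$ for $m>2$. As these bounds favor small alphabets, he suggested splitting large ones into cascades when registers are short. He also noted that each denominator has to be stored.

This leads to two questions:
\begin{itemize}
\item {\em What is the redundancy of the best $W$-bit table for a source drawn at random, in particular when $m$ is comparable to $W$?}
\item {\em Are the bits that store the denominator well spent, compared with any other use of the same memory?}
\end{itemize}
We find that the denominator acts as an optimal $W$-bit lossy code for the rounding errors. Measured against memory, its usefulness depends on $m$ in the direction opposite to that of the bounds above. For priors supported inside the simplex, it is wasteful on average when $m\leqslant3$. For large uniformly random sources at high precision, it is typically as good as any codebook.

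The closest earlier work concerns the distance from a random point to the Farey fractions in a fixed dimension. Dimension one was treated by Hall \cite{Ha} and by Kargaev and Zhigljavsky \cite{KZ}, and our binary formulas are weighted versions of their results. In higher dimensions, Marklof \cite{Ma13,Ma24} obtained the limit distribution and the convergence of a range of moments. Our formula for fixed $m\geqslant4$ adapts his results to a norm that varies with the source. These results do not cover a growing dimension, or the ternary mean, for which the limiting moment is infinite. Our main contributions are these two cases, a tail law at finite $T$ that yields the second of them, and the resulting comparison of memory costs.

Section~2 states the results, and Section~3 discusses their use and their limits. Proofs, and the facts that we quote from the geometry of numbers, are in Appendix~A.

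\section{Definitions and Main Results}
Put $n=m-1$ and $T=2^W$. A {\em table\/} is a vector $f$ of $m$ positive integers with sum $t\leqslant T$. For a source $p$ with positive probabilities, the least redundancy, in nats, is
\[
R_T(p)=\min_f D(p\,\|\,f/t).
\]
The source is drawn from a {\em prior\/} with density $w$ with respect to $dp_1\cdots dp_n$. We write $G(p)=(p_1\cdots p_m)^{1/n}$, and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$. The distance from $x$ to the nearest integer is $\langle x\rangle$.

Let $\|z\|_p^2=\sum_{i\leqslant m}z_i^2/p_i$, and let $\chi_T(p)$ be the minimum of $\|f/t-p\|_p$ over $f\in\mathbb Z^m$ with $0<t\leqslant T$. We use the following standard approximation.

\begin{lemma}\label{lem}
We have $\chi_T(p)^2\leqslant m/(T^2p_{\min})$. If $Tp_{\min}/\sqrt m\to\infty$, then, uniformly,
\[
R_T(p)=\left(\tfrac12+o(1)\right)\chi_T(p)^2 .
\]
The same holds if both minima are restricted to $t=T$.
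\end{lemma}

\subsection{Redundancy for Large Alphabets}
Call a sequence of priors, one for each $m$, {\em regular\/} if there is a constant $C$ such that, with probability tending to $1$,
\begin{equation}\label{regular}
p_{\min}\geqslant m^{-C},\qquad
\frac12\leqslant\frac{w(p')}{w(p)}\leqslant2\quad
\text{whenever }\max_i|p_i'-p_i|\leqslant m^{-C}.
\end{equation}
Symmetric Dirichlet priors with a fixed parameter are regular. So are small perturbations of any source whose probabilities are at least $m^{-B}$, such as a Zipf law: add to $p_1,\ldots,p_n$ independent errors uniform on $[-m^{-B-2},m^{-B-2}]$, and adjust $p_m$.

For $\theta>0$ let $g_\theta(x)=V(\theta)e^{-\theta\langle x\rangle^2}$, where $V(\theta)$ makes this a probability density on $\mathbb R/\mathbb Z$. Put
\[
d(\theta)=\int\langle x\rangle^2g_\theta\,,\qquad
I(\theta)=\int g_\theta\ln g_\theta=\ln V(\theta)-\theta d(\theta).
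\]
As $\theta$ grows, $d$ decreases from $1/12$ to $0$, and $I$ increases from $0$ to $\infty$. Define $\lambda$ and $\Delta_T(p)$ by
\begin{equation}\label{water}
\sum_{i=1}^nI(\lambda/p_i)=\ln T,\qquad
\Delta_T(p)=\sum_{i=1}^n\frac{d(\lambda/p_i)}{p_i}.
\end{equation}
This is the parametric form \cite{Be} of the distortion--rate function of $n$ independent uniform points on the circle, with distortion $\sum_i\langle x_i-\hat x_i\rangle^2/p_i$, at a total rate of $W$ bits.

\begin{theorem}\label{large}
Let $m\to\infty$, let the priors be regular, and let $W=W(m)$ satisfy $W/\ln^2m\to\infty$. Then
\[
\frac{2T^2R_T(p)}{\Delta_T(p)}\to1\quad\text{in probability.}
\]
\end{theorem}

No upper bound on $W$ is needed. As an example, suppose that $p_i\sim1/m$ uniformly and that $(\ln T)/m\to I(\theta)$. Then $R_T\sim m^2d(\theta)/(2T^2)$, so the variance $1/12$ of an ordinary rounding error is replaced by $d(\theta)$. At $W=m$ this is a gain by a factor of about $5.7$. For a skewed source, (\ref{water}) gives more of the $W$ bits to the rarer symbols.

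\subsection{Redundancy for Fixed Alphabets}
Now fix $m$ and let $T\to\infty$. Call a prior {\em interior\/} if $w$ is continuous and has compact support in the open simplex. The typical redundancy is then of order $T^{-2m/n}$, by \cite{Ma13} and Lemma~\ref{lem}. However, sources near a rational hyperplane have redundancy up to order $T^{-2}$. The next theorem describes the whole range in between.

\begin{theorem}\label{tail}
Fix $m\geqslant2$ and an interior prior. If $r=r(T)$ satisfies $T^{2m/n}r\to\infty$ and $T^2r\to0$, then
\[
\Pr\{R_T(p)>r\}\sim
\frac{\omega_n}{m\,\zeta(m)}\;
\frac{\E\,(p_1\cdots p_m)^{-1/2}}{T^m\,(8r)^{n/2}}.
\]
\end{theorem}

The function $r^{-n/2}$ is integrable at infinity exactly when $m\geqslant4$. This produces three laws for the mean.

\begin{theorem}\label{mean}
Fix an interior prior. As $T\to\infty$,
\begin{align}
\E R_T&\sim\frac1{12\,T^3}
\sum_{\substack{f_1,f_2\geqslant1\\ \gcd(f_1,f_2)=1}}
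\frac{w\big(f_1/(f_1+f_2)\big)}{f_1f_2(f_1+f_2)}
&&(m=2),\label{m2}\\
\E R_T&\sim\frac{\pi}{24\,\zeta(3)}\;\frac{\ln T}{T^3}\;
\E\frac1{\sqrt{p_1p_2p_3}}
&&(m=3),\label{m3}\\
\E R_T&\sim\frac{\beta_m}2
\left(\frac{m\,\zeta(m)}{\omega_n\,T^m}\right)^{2/n}\E\frac1{G(p)}
&&(m\geqslant4),\label{m4}
\end{align}
where $\beta_m$ depends only on $m$ and
\[
\frac n{n+2}\leqslant\beta_m\leqslant\frac{2\pi/n}{\sin(2\pi/n)}.
\]
For the uniform prior, which is not interior, the boundary dominates the mean: $\E R_T\sim m(m-1)/(4T^2)$ for each fixed $m\geqslant2$.
\end{theorem}

Thus, for interior priors, a mean redundancy $R$ requires $W\sim\frac13\log_2(1/R)$ for both binary and ternary sources.

\subsection{Memory vs Redundancy}
There are $\binom Tm$ tables. We compare them with an arbitrary {\em codebook\/}, that is, a set of distributions chosen before the source is seen. Its redundancy on $p$ is the least $D(p\,\|\,q)$ over its members $q$. One competitor is the {\em fixed-denominator codebook}. It consists of all positive fractions $f/t_0$ summing to $1$, where $t_0$ is the largest integer with $\binom{t_0-1}{n}\leqslant\binom Tm$. It spends the bits of the denominator on longer numerators.

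\begin{corollary}\label{opt}
Let $p$ be uniform on the simplex, $m\to\infty$ and $W/m\to\infty$. Put
\[
R^*=\frac{e^{\gamma-1}}{4\pi}\,m^2\,T^{-2m/n},
\]
where $\gamma$ is Euler's constant. Each of the following holds with probability tending to~$1$.
\begin{itemize}
\item[(a)] $R_T(p)=(1+o(1))R^*$.
\item[(b)] Any given codebook of size at most $\binom Tm$ has redundancy at least $(1-o(1))R^*$.
\item[(c)] The fixed-denominator codebook has redundancy at least $\left(\pi e^{1-\gamma}/6-o(1)\right)R^*\ln m$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{memory}
Fix $m$ and an interior prior. The ratio of $\E R_T$ to the least mean redundancy of a codebook of size $\binom Tm$ is
\[
\Theta(2^W)\ \text{ if }m=2,\qquad
\Theta(W)\ \text{ if }m=3,\qquad
\Theta(1)\ \text{ if }m\geqslant4.
\]
For the fixed-denominator codebook this ratio is bounded for every $m$. A cascade of $n$ optimal $W$-bit binary tables along a fixed tree loses a factor $\Theta(2^W)$ against the best codebook of its size $\binom T2^n$.
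\end{corollary}

\section{Conclusions}
For large random sources, formula (\ref{water}) predicts the result of searching over denominators without carrying out the search. In the setting of Corollary~\ref{opt}, no other representation with the same memory does better to first order.

For small alphabets the large typical gain is misleading. Under interior priors with $m\leqslant3$, the mean is set by rare sources near rational hyperplanes. Binary cascades therefore save register width but waste memory. Four is the smallest alphabet size for which a free denominator has the optimal order in the mean.

Our results leave open the range $W=O(\ln^2m)$ in Theorem~\ref{large}, the exact values of $\beta_m$, and the complexity of finding a good denominator.

\appendix
\section{Proofs}

\subsection*{Proof of Lemma \ref{lem}}
Rounding with $t=T$ and $|f_i-Tp_i|\leqslant1$ gives the first bound. For $u_i=q_i/p_i-1$ we have
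\[
D(p\,\|\,q)=\sum p_i\big(u_i-\ln(1+u_i)\big),\qquad
\|q-p\|_p^2=\sum p_iu_i^2 .
\]
If either sum is $o(p_{\min})$, then $\max|u_i|\to0$, and the first is $\frac12+o(1)$ times the second. Under the hypothesis, $\chi_T^2=o(p_{\min})$. So its minimizer is positive and $R_T\leqslant(\frac12+o(1))\chi_T^2$. The same observation applied to the minimizer of $R_T$ gives the reverse inequality. \qed

\subsection*{Proof of Theorem \ref{large}}
We imitate Shannon's random coding argument, with the multiples of one random vector in place of independent trials. Their dependence is controlled through greatest common divisors, as is usual in metric Diophantine approximation (see, e.g., \cite{Ga}).

\paragraph{Estimates for $g_\theta$.}
Integration by parts on $[-\frac12,\frac12]$ gives
\begin{equation}\label{parts}
\theta d(\theta)\leqslant\tfrac12,\qquad
\int\theta^2\langle x\rangle^4g_\theta\leqslant\tfrac32\,\theta d(\theta).
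\end{equation}
In particular $V\leqslant2e^I$. The limits at $0$ and $\infty$ show that $\theta d(\theta)\geqslant c\min(1,\theta)$ for an absolute $c>0$. Also $V(\theta)\leqslant e^{\theta/4}$, and a change of variable gives $V(s\theta)\leqslant\sqrt s\,V(\theta)$ for $s\geqslant1$. Hence
\begin{equation}\label{Ibound}
0\leqslant I(\theta)\leqslant\tfrac14\min(1,\theta)+\tfrac12\ln^+\theta .
\end{equation}

Take $C$ in (\ref{regular}) to be a positive integer, and let $q$ be a source with $q_{\min}\geqslant m^{-C}$. For any $\lambda>0$ and $i\leqslant n$ put $\theta_i=\lambda/q_i$ and $V_i=V(\theta_i)$. Define
\[
\rho=\sum_iI(\theta_i),\qquad k=\sum_i\theta_id(\theta_i),\qquad
S(x)=\sum_i\theta_i\langle x_i\rangle^2 .
\]
The product of the densities $g_{\theta_i}$ is the density
\begin{equation}\label{product}
g(x)=e^{\rho+k-S(x)}
\end{equation}
on $(\mathbb R/\mathbb Z)^n$. If $\lambda\geqslant1$, all $\theta_i$ are at least $1$. Otherwise all are at most $m^C$. So, by (\ref{Ibound}),
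\begin{equation}\label{dich}
k\geqslant cn\qquad\text{or}\qquad\rho=O(k\ln m).
\end{equation}

The derivative of $(\sum\ln V_i-\ln T)/\lambda$ in $\lambda$ is $(\ln T-\rho)/\lambda^2$. Therefore
\begin{equation}\label{var}
\Delta_T(q)=\max_{\lambda>0}\frac{\sum_i\ln V_i-\ln T}{\lambda}
=\max_{\lambda>0}\frac{\rho+k-\ln T}{\lambda}.
\end{equation}
As a function of $q_1,\ldots,q_n$, this is decreasing and homogeneous of degree $-1$. So $\Delta_T(p)\sim\Delta_T(q)$ whenever $p_i\sim q_i$ uniformly.

\paragraph{Reduction to cells.}
Put $Q=m^{2C+2}$, and note that $T$ exceeds every fixed power of $Q$. We use two partitions into cubes of side $1/Q$. The first is in the coordinates $p_1,\ldots,p_n$. The second is in the coordinates $\alpha_i=p_i/p_m$, $i\leqslant n$, for which $dp=p_m^m\,d\alpha$.

It suffices to consider cells that contain a point $q$ satisfying (\ref{regular}). On such a cell of either kind, $p_i/q_i=1+O(m^{-C-1})$ for all $i\leqslant m$. Hence both $w$ and $p_m^m$ vary by bounded factors. It is therefore enough to prove each bound with probability $1-o(1)$, uniformly over these cells, for a point uniform on the cell.

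\paragraph{Lower bound.}
Use the first partition, and choose $\lambda$ with $\rho=\ln T$. Then $\Delta_T(q)=k/\lambda$, and $k\to\infty$ by (\ref{dich}). By (\ref{product}), the set $\{S\leqslant k-\sqrt k\}$ has volume at most $e^{-\sqrt k}/T$.

For $t\geqslant mQ$, the vector $(tp_1,\ldots,tp_n)$ modulo $1$ has density at most $(1+Q/t)^n\leqslant e$. A union bound over $t$ shows that, with probability $1-o(1)$, every table with $t\geqslant mQ$ satisfies
\[
\|f/t-p\|_p^2\geqslant\frac1{T^2}\sum_{i\leqslant n}\frac{\langle tp_i\rangle^2}{p_i}
\geqslant(1-o(1))\frac{\Delta_T(q)}{T^2}.
\]

At most $(mQ)^2$ fractions in $(0,1)$ have denominator below $mQ$. With probability at least $1-2m^2/Q$, all of them are at distance at least $Q^{-4}$ from $p_1$. Since $\Delta_T(q)\leqslant m^{C+1}=o(T^2Q^{-8})$, the same lower bound then holds for $t<mQ$. Now apply Lemma~\ref{lem}.

\paragraph{Upper bound.}
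Use the second partition. By continuity we can choose $\lambda$ with
\begin{equation}\label{choice}
\rho+k^{2/3}+4\ln Q=\ln T.
\end{equation}
By (\ref{dich}), either $k\geqslant cn$ or $\ln T=O((k+1)\ln m)$. In both cases $k/\ln m\to\infty$. So (\ref{var}) gives
\begin{equation}\label{klambda}
k/\lambda\leqslant(1+o(1))\Delta_T(q).
\end{equation}

Let $A=\{|S-k|\leqslant k^{2/3}\}$ and $F=g\,\mathbf 1_A$. Under $g$, the sum $S$ has mean $k$ and variance at most $3k/2$, by (\ref{parts}). Together with (\ref{product}) and (\ref{choice}), this gives
\[
\int F=1-o(1),\qquad F\leqslant T/Q^4 .
\]

The vector $z=Q\alpha$ modulo $1$ is uniform on the torus. Put $N=Tq_m/Q\geqslant T/Q^2$, and let $s$ run over the $J\sim N/m$ integers in $[(1-2/m)N,(1-1/m)N]$. The sum $X=\sum_sF(sz)$ has mean $(1-o(1))J$. We claim that
\begin{equation}\label{second}
\E X^2\leqslant(1+o(1))J^2 .
\end{equation}

For $s\geqslant s'$ put $a=s/\gcd(s,s')$. Given $sz$, the point $s'z$ is uniform on a coset of $(a^{-1}\mathbb Z/\mathbb Z)^n$. The superlevel sets of $g_{\theta_i}$ are arcs, and an arc of length $l$ contains at most $al+1$ points of a coset of $a^{-1}\mathbb Z/\mathbb Z$. So the average of $g_{\theta_i}$ over such a coset is at most $1+V_i/a$. Consequently
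\[
\E\,F(sz)F(s'z)\leqslant\min\{T/Q^4,\ \Pi(a)\},\qquad
\Pi(a)=\prod_{i\leqslant n}\Big(1+\frac{V_i}a\Big).
\]

For $a<m$ we use the first bound. For $a\geqslant m$, expanding the product gives
\[
\Pi(a)\leqslant1+\frac1a\sum_iV_i+\frac{m^2}{a^2}\,\Pi(m).
\]
Since $1+V_i/m\leqslant(1+2/m)e^{I(\theta_i)}$, we have $\Pi(m)\leqslant e^{2+\rho}\leqslant e^2T/Q^4$. Moreover
\[
\max V_i\leqslant Q\min V_i\leqslant2Qe^{\rho/n}\leqslant 2QT^{1/n}.
\]
Each value of $a$ arises from at most $2a\cdot N/a=2N$ ordered pairs. Summing over $a\leqslant N$,
\[
\E X^2\leqslant J^2+O\big(NmT/Q^4+NmQT^{1/n}\ln T\big).
\]
After division by $J^2$, the error is $O(m^3/Q^2+m^3Q^3T^{1/n-1}\ln T)=o(1)$. This proves (\ref{second}).

By the Cauchy--Schwarz inequality, $X>0$ with probability $1-o(1)$. Then $sz\in A$ for some $s$. Let $f_m=Qs$, let $f_i$ be the integer nearest to $Qs\alpha_i$ for $i\leqslant n$, and put $u=Qs/p_m$. We have $|t-u|\leqslant m$, so the range of $s$ ensures that $t\leqslant T$ and $t\sim T$. Finally,
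\[
\|f-tp\|_p^2=\|f-up\|_p^2-(t-u)^2
\leqslant\sum_{i\leqslant n}\frac{\langle sz_i\rangle^2}{p_i}
\leqslant(1+o(1))\frac k\lambda .
\]
Inequality (\ref{klambda}) and Lemma~\ref{lem} complete the proof. \qed

\subsection*{Proof of Theorem \ref{tail}}
A lattice that misses a large convex set usually lies in widely spaced hyperplanes. Str\"ombergsson \cite{St} used this idea for Haar-random lattices. We need it at finite $T$, far into the tail, and so we count the hyperplanes directly. Constants may now depend on $m$ and $w$.

\begin{fact}[see \cite{Ba}]\label{trans}
The covering radius of a Euclidean lattice, times the length of a shortest nonzero vector of its dual, is bounded by a constant depending only on the rank.
\end{fact}

For $\delta>0$ put $H=1/(T\delta)$, and consider the lattice of rank $m$
\[
\Lambda=\big\{(x,y)=\big(t/T,\ H(f-tp)\big):f\in\mathbb Z^m\big\},
\]
with squared norm $x^2+\|y\|_p^2$. Then $\chi_T(p)>\delta$ exactly when $\Lambda$ misses the cone
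\[
\mathcal C=\{0<x\leqslant1,\ \|y\|_p\leqslant x\}.
\]
The dual vectors are the functionals $f\mapsto\sum_{i\leqslant n}a_if_i+bt$, with $(a,b)\in\mathbb Z^n\times\mathbb Z$. Their components $v=(\xi,\nu)$ satisfy
\[
\xi=T(a\cdot p+b),\qquad|\nu|=\frac{\sigma_p(a)}H,\qquad
\sigma_p(a)^2=\sum_{i\leqslant n}p_ia_i^2-(a\cdot p)^2,
\]
where $a\cdot p=\sum_{i\leqslant n}a_ip_i$. The form $\sigma_p^2$ has determinant $p_1\cdots p_m$, and $\sigma_p(a)\asymp|a|$ on the support of $w$. For large $T$, a nonzero dual vector of bounded length has $a\ne0$.

\paragraph{One short vector.}
The cone contains a ball of fixed radius. If $\Lambda$ misses it, Fact~\ref{trans} gives a primitive dual vector of length at most a constant $C_0$. There are $O(H^n)$ candidates $a\ne0$. For each of them, $\langle a\cdot p\rangle\leqslant C_0/T$ has probability $O(1/T)$, because $w$ is bounded and $a\cdot p$ is uniform modulo $1$ on the unit cube. Thus, for all $\delta>0$,
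\begin{equation}\label{crude}
\Pr\{\chi_T>\delta\}=O(H^n/T)=O(T^{-m}\delta^{-n}).
\end{equation}

\paragraph{Two short vectors.}
Assume from now on that $H^n/T\to0$, and fix $L$. We claim that the expected number of linearly independent pairs of dual vectors of length at most $L$ is $o(H^n/T)$.

If $a$ and $a'$ are independent, then $(a\cdot p,a'\cdot p)$ is uniform modulo $1$ on the unit cube. Such pairs contribute $O_L(H^{2n}/T^2)$. Otherwise $j'a=ja'$ for some nonzero integers $j,j'=O_L(H)$, while $j'b\ne jb'$. Then $T\leqslant|j'\xi-j\xi'|=O_L(H)$, which is impossible for large $T$. This proves the claim.

\paragraph{Which vectors empty the cone.}
For $0\leqslant\varepsilon\leqslant1$ let
\[
K_\varepsilon=\{(\xi,\nu):\ |\nu|-\varepsilon<|\xi|<1-|\nu|+\varepsilon\},
\]
and let $N_\varepsilon$ be the expected number of pairs $\pm v$ of primitive dual vectors in $K_\varepsilon$. A functional $v\in K_0$ takes only values with modulus in $(0,1)$ on $\mathcal C$. So if such a dual vector exists, $\Lambda$ misses $\mathcal C$.

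Conversely, let $\varepsilon>0$, $|v|\leqslant C_0$ and $v\notin K_\varepsilon$. If $|\xi|\leqslant|\nu|-\varepsilon$, the hyperplane $v=0$ meets the interior of $\mathcal C$. Otherwise $|\xi|+|\nu|\geqslant1+\varepsilon$, and one of the hyperplanes $v=\pm1$ does. These $v$ form a compact set not containing $0$. Hence the hyperplane contains the center of a ball of radius $c(\varepsilon)>0$ lying in $\mathcal C$.

Suppose also that $v$ is a primitive dual vector, and that no dual vector independent of $v$ has length at most $L$. The dual of $\Lambda\cap v^\perp$ is the orthogonal projection of the dual of $\Lambda$, so its nonzero vectors have length at least $L-C_0$. By Fact~\ref{trans}, the covering radius of $\Lambda\cap v^\perp$ is below $c(\varepsilon)$ once $L=L(\varepsilon)$ is large. As $v$ is primitive, $\Lambda$ meets each of the hyperplanes $v=0,\pm1$ in a translate of this lattice. So $\Lambda$ meets $\mathcal C$.

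The Bonferroni inequalities and the estimate for pairs now give, for each fixed $\varepsilon>0$,
\begin{equation}\label{sandwich}
N_0-o(H^n/T)\leqslant\Pr\{\chi_T>\delta\}\leqslant N_\varepsilon+o(H^n/T).
\end{equation}

\paragraph{Counting.}
Suppose in addition that $H\to\infty$. Fix an integer $j\geqslant1$, and let $l(|\nu|)$ be the length of the section of $j^{-1}K_\varepsilon$ at $\nu$. The function $l$ is continuous and has compact support.

Cut the support of $w$ into small cubes, on which $w$ and the coefficients of $\sigma_p^2$ are nearly constant. On each fixed cube, the density of $a\cdot p$ modulo $1$ tends uniformly to $1$ as $|a|\to\infty$. So, for $|a|\to\infty$ with $|a|=O(H)$, the expected number of $b$ that give a vector in $j^{-1}K_\varepsilon$ is
\[
T^{-1}\big(\E\,l(\sigma_p(a)/H)+o(1)\big).
\]
Bounded $a$ contribute $O(1/T)$, and the sum over $a$ is a Riemann sum. The expected number of nonzero dual vectors in $j^{-1}K_\varepsilon$ is therefore asymptotic to
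\[
j^{-m}\vol(K_\varepsilon)\,\frac{H^n}T\,\E(p_1\cdots p_m)^{-1/2}.
\]
As in (\ref{crude}), it is also $O(j^{-m}H^n/T)$ uniformly in $j$. M\"obius inversion and dominated convergence give
\[
N_\varepsilon\sim\frac{\vol K_\varepsilon}{2\zeta(m)}\,\frac{H^n}T\,\E(p_1\cdots p_m)^{-1/2}.
\]
As $\varepsilon\to0$,
\[
\vol K_\varepsilon\to\vol K_0=4\omega_n\int_0^{1/2}\xi^n\,d\xi=\frac{2\omega_n}{m\,2^n}.
\]
The theorem follows from (\ref{sandwich}) and Lemma~\ref{lem}, with $\delta\sim\sqrt{2r}$. \qed

\subsection*{Proof of Theorem \ref{mean}}
\paragraph{Binary sources.}
Apply (\ref{sandwich}) with $H=1/u$ fixed. Only finitely many primitive pairs $(a,b)=\pm(t,-f_1)$ contribute. Each confines $p_1$ to within $O(1/T)$ of $f_1/t$, where $\sigma_p(t)=\sqrt{f_1f_2}$ with $f_2=t-f_1$. Letting $T\to\infty$ and then $\varepsilon\to0$, we get
\[
T\Pr\{\chi_T>u/T\}\to\sum_{\gcd(f_1,f_2)=1}\frac{2w(f_1/t)}t\Big(1-2u\sqrt{f_1f_2}\Big)_+ .
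\]
Now
\[
\tfrac12T^3\,\E\chi_T^2=\int_0^\infty u\,T\Pr\{\chi_T>u/T\}\,du .
\]
The integrand is bounded by (\ref{crude}), and has bounded support by Lemma~\ref{lem}. Since $\int_0^\infty2u(1-2u\sigma)_+\,du=1/(12\sigma^2)$, dominated convergence gives (\ref{m2}).

\paragraph{Ternary sources.}
Write $\E R_T=\int_0^\infty\Pr\{R_T>r\}\,dr$ and put $L=\ln\ln T$. The range $r<LT^{-3}$ contributes at most $LT^{-3}$. The range $r>T^{-2}/L$ contributes $O(T^{-3}\ln L)$, by (\ref{crude}) and the bound $R_T=O(T^{-2})$. In between, Theorem~\ref{tail} holds uniformly, because it holds for every choice of $r(T)$ in that range. It gives
\[
\Pr\{R_T>r\}\sim\frac{\pi\,\E(p_1p_2p_3)^{-1/2}}{24\,\zeta(3)\,T^3\,r}.
\]
The integral of $1/r$ over this range is $\ln T-2\ln L$, which proves (\ref{m3}).

\paragraph{Four or more symbols.}
We quote two facts about a Haar-random unimodular lattice in $\mathbb R^m$.

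\begin{fact}[{\cite[Theorem 3]{Ma13}}, rescaled]\label{mark}
Let $z$ be uniform on a cube in $[0,1]^n$, and let $\mathcal A\subset\mathbb R^n$ be bounded, with boundary of measure zero. The probability that $z+T^{-m/n}\mathcal A$ contains no rational point with denominator at most $T$ converges as $T\to\infty$. The limit is the probability that the random lattice has no primitive point in $\{(x,y):0<x\leqslant1,\ y\in x\mathcal A\}$.
\end{fact}

\begin{fact}[\cite{Si,Ro}]\label{rogers}
Let $m\geqslant3$, and let $B\subset\mathbb R^m$ be a bounded Borel set disjoint from $-B$. The number of primitive points of the random lattice in $B$ has mean $\mu=\vol(B)/\zeta(m)$ and second moment $\mu^2+\mu$.
\end{fact}

For a centered ellipsoid $\mathcal A$, invariance of Haar measure shows that the limit in Fact~\ref{mark} depends only on $\mu=\vol(\mathcal A)/(m\zeta(m))$. Call it $\Psi(\mu)$. By Fact~\ref{rogers}, $\Psi$ is Lipschitz and
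\[
1-\mu\leqslant\Psi(\mu)\leqslant1/(1+\mu).
\]

In the coordinates $p_1,\ldots,p_n$, a $\|\cdot\|_p$-ball of radius $\delta$ has volume $\omega_n(G(p)\delta^2)^{n/2}$. Put
\[
Y_T=\frac{\omega_nT^m\,(G(p)\chi_T^2)^{n/2}}{m\,\zeta(m)}.
\]
Apply Fact~\ref{mark} on small cubes, where the norm is nearly constant. It follows that $(p,Y_T)$ converges in law to $(p,Y)$, where $Y$ is independent of $p$ and $\Pr\{Y>\mu\}=\Psi(\mu)$.

By (\ref{crude}), $\Pr\{Y_T>\mu\}=O(1/\mu)$. So $Y_T^{2/n}$ is uniformly integrable when $n>2$, and (\ref{m4}) holds with
\[
\beta_m=\E Y^{2/n}=\frac2n\int_0^\infty\mu^{2/n-1}\Psi(\mu)\,d\mu .
\]
The bounds on $\Psi$ give those on $\beta_m$. Ordentlich \cite{Or} uses the same second-moment estimate for random lattice quantizers.

\paragraph{The uniform prior.}
Write $D(p\,\|\,q)=\sum\psi(p_i,q_i)$, where $\psi(a,b)=a\ln(a/b)-a+b$. We have $0\leqslant\psi(a,b)\leqslant(a-b)^2/b$, and $\psi$ increases in $b$ for $b\geqslant a$.

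Let $u\leqslant u'$ be the two smallest probabilities. If $u<1/T$, give the rarest symbol frequency $1$ and take $t=T$. Otherwise give it frequency $j=\lfloor Tu\rfloor$ and take $t=\lfloor j/u\rfloor\in[T/2-1,T]$. In the second case its term is $O(T^{-2})$. Round the other $tp_i$ upward, except for the most likely symbol, which takes the remainder. Since every table has $f_i/t\geqslant1/T$, we obtain
\[
0\leqslant T^2\big(R_T-\psi(u,1/T)\,\mathbf 1_{u<1/T}\big)=O(1/u').
\]
Here $\E(1/u')<\infty$, because $\Pr\{u'<x\}=O(x^2)$. Also $T^2R_T\to0$ in probability, by (\ref{crude}) on compact subsets of the open simplex. So the displayed quantity has mean $o(1)$.

The density of $u$ at $0$ is $m(m-1)$. Therefore
\[
T^2\,\E R_T\to m(m-1)\int_0^1(x\ln x-x+1)\,dx=\frac{m(m-1)}4 .
\]
This completes the proof. \qed

\subsection*{Proof of Corollary \ref{opt}}
Write $p_i=X_i/\sum_jX_j$, with independent standard exponential variables $X_i$. The weak law of large numbers, with truncation in the case of $\sum1/X_i$, gives in probability
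\[
G(p)\sim\Big(\prod_{i\leqslant n}p_i\Big)^{1/n}\sim\frac{e^{-\gamma}}m,\qquad
\sum_{i\leqslant n}\ln^+\frac1{np_i}=O(n),\qquad
\sum_{i\leqslant n}\frac1{p_i}\sim m^2\ln m .
\]
A union bound gives $1/p_{\min}=o(m^2\ln m)$ in probability. We restrict to sources with these properties.

(a) By (\ref{water}) and (\ref{Ibound}), $\ln T\leqslant O(n)+\frac n2\ln^+(n\lambda)$. Hence $n\lambda\to\infty$, and $\sum p_i/\lambda=o(n)$. Comparison with the Gaussian integral shows that, for all $\theta>0$,
\[
\theta d(\theta)=\tfrac12+O(1/\theta),\qquad
I(\theta)=\tfrac12\ln\frac\theta{\pi e}+O(1/\theta).
\]
Substituting in (\ref{water}) gives $\Delta_T\sim n/(2\lambda)$ and $\lambda\sim\pi e^{1-\gamma}T^{2/n}/m$. Now apply Theorem~\ref{large}.

(b) Fix $\varepsilon>0$, and suppose that $D(p\,\|\,q)\leqslant(1-\varepsilon)R^*$. As in Lemma~\ref{lem}, $q_i\sim p_i$ uniformly. So $G(q)\sim e^{-\gamma}/m$ and $\|p-q\|_q^2\leqslant(2-2\varepsilon+o(1))R^*$. The prior has density $n!$, and $\omega_n^{2/n}\sim2\pi e/n$. The total probability of these ellipsoids is thus at most
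\[
\frac{T^m}{m!}\,n!\,\omega_n
\Big((2-2\varepsilon+o(1))\frac{e^{-\gamma}R^*}m\Big)^{n/2}
\leqslant(1-\varepsilon+o(1))^{n/2}\to0 .
\]

(c) We have $t_0\sim T^{m/n}$. Take a point uniform on a cell of the first partition, with a reference point $q$ that has the properties above. The variables $\langle t_0p_i\rangle^2$, $i\leqslant n$, are independent and bounded, with means $1/12+o(1)$. No single weight $1/q_i$ is comparable to the sum of the weights. By Chebyshev's inequality,
\[
\sum_{i\leqslant n}\frac{\langle t_0p_i\rangle^2}{p_i}\sim\frac{m^2\ln m}{12}
\]
in probability. By Lemma~\ref{lem}, the redundancy is at least $(1-o(1))\,m^2\ln m/(24t_0^2)$, as claimed. \qed

\subsection*{Proof of Corollary \ref{memory}}
For a small constant $c$, any $N$ Euclidean balls of radius $cN^{-1/n}$ carry at most half of the prior. By Pinsker's inequality, every codebook of size $N$ therefore has mean redundancy $\Omega(N^{-2/n})$. A fixed denominator attains this order, by Lemma~\ref{lem}. Taking $N=\binom Tm\asymp T^m$ and comparing with Theorem~\ref{mean} gives the three ratios.

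For a fixed binary tree, the branching probabilities map the open simplex diffeomorphically onto $(0,1)^n$. Each of them therefore has an interior prior. By the chain rule, the redundancy of the cascade is the sum of the redundancies at its nodes, weighted by the node probabilities, which are bounded below. So its mean is $\Theta(T^{-3})$ by (\ref{m2}), whereas a codebook of size $\binom T2^n$ can attain $\Theta(T^{-4})$ and no better. \qed

\begin{thebibliography}{99}
\bibitem{ATP} A. Adler, J. Tang, Y. Polyanskiy, Efficient representation of large-alphabet probability distributions, {\em IEEE J. Sel. Areas Inf. Theory\/} 3 (2022).
\bibitem{Ba} W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, {\em Math. Ann.\/} 296 (1993).
\bibitem{Be} T. Berger, {\em Rate Distortion Theory}, Prentice-Hall, 1971.
\bibitem{Ga} P. X. Gallagher, Metric simultaneous Diophantine approximation II, {\em Mathematika\/} 12 (1965).
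\bibitem{GB} B. C. Geiger, G. B\"ocherer, Greedy algorithms for optimal distribution approximation, arXiv:1601.06039.
\bibitem{Ha} R. R. Hall, A note on Farey series, {\em J. London Math. Soc.\/} (2) 2 (1970).
\bibitem{HPS} L. Heinrich, F. Pukelsheim, U. Schwingenschl\"ogl, Sainte-Lagu\"e's chi-square divergence for the rounding of probabilities and its convergence to a stable law, {\em Statistics \& Decisions\/} 22 (2004).
\bibitem{KZ} P. Kargaev, A. Zhigljavsky, Asymptotic distribution of the distance function to the Farey points, {\em J. Number Theory\/} 65 (1997).
\bibitem{Ma13} J. Marklof, Fine-scale statistics for the multidimensional Farey sequence, arXiv:1207.0954.
\bibitem{Ma24} J. Marklof, Smallest denominators, arXiv:2310.11251.
\bibitem{Or} O. Ordentlich, The Voronoi spherical CDF for lattices and linear codes: new bounds for quantization and coding, preprint, 2025.
\bibitem{Re07} Y. A. Reznik, On precision--redundancy relation in the design of source coding algorithms, arXiv:0712.0057.
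\bibitem{Re11} Y. A. Reznik, An algorithm for quantization of discrete probability distributions, {\em Proc. Data Compression Conference}, 2011.
\bibitem{Ro} C. A. Rogers, Mean values over the space of lattices, {\em Acta Math.\/} 94 (1955).
\bibitem{Si} C. L. Siegel, A mean value theorem in geometry of numbers, {\em Ann. of Math.\/} 46 (1945).
\bibitem{St} A. Str\"ombergsson, On the probability of a random lattice avoiding a large convex set, {\em Proc. London Math. Soc.\/} 103 (2011).
\bibitem{Sz} K. Szewczyk, Linear KL-optimal frequency normalisation, arXiv:2605.00579.
\end{thebibliography}

\end{document}
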